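# A Short Proof of the Impossibility Theorem for Adaptive Market Making

Claude

*Autonomous unpublished manuscript*

Abernethy, Frongillo, Li, and Vaughan showed that a history-based market maker for two or more securities, with a non-constant payoff function taking finitely many values, cannot combine five desiderata: bounded worst-case loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread. We give a proof in three short paragraphs that never uses increasing liquidity, so four of the desiderata already conflict. The proof needs only a *tie*: a nonzero bundle whose best payoff is attained at two different payoff vectors. Finiteness is used in the original proof but omitted from the original statement, and we show that some such hypothesis is needed. If the payoff set is compact, has at least two points, and has no tie, then all five desiderata can be met for a natural volume function. Hence, among compact payoff sets, the short proof covers every case in which the impossibility is true.

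Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets; market making; impossibility

## 1. INTRODUCTION

In a *prediction market*, traders express their beliefs about a future event by trading securities whose payoffs depend on it. An *automated market maker* supports this activity by quoting a price for every bundle of securities [Hanson 2003; Chen and Pennock 2007; Abernethy et al. 2013]. One would like the market maker to risk only a bounded amount, to offer no riskless profits, and never to lower the price of a bundle in response to its purchase. One would also like a busy market to be a better place to trade, with steadier prices and a narrower bid-ask spread.

Several designs achieve part of this list. Othman and Sandholm [2012] obtain vanishing spreads and unlimited depth with bounded loss, and Li and Vaughan [2013] obtain adaptive liquidity by allowing only purchases. More recently, Nueve et al. [2026] adapt liquidity by online learning. Abernethy, Frongillo, Li, and Vaughan [2014], henceforth AFLV, explained why compromises are needed: their Theorem 2.6 states that the whole list is unattainable, however prices depend on the history of trade.

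Their proof is the only one we know of. It perturbs the normal to an edge of the payoff polytope into two carefully calibrated bundles. It then bounds the cost of every bundle, and uses a three-trade arbitrage to show that one of the two bundles must become cheap.

| Proof | WCL | ARB | II | L | SS | Payoff sets covered |
|---|---|---|---|---|---|---|
| AFLV, Theorem 2.6 | ✔ | ✔ | ✔ | ✔ | ✔ | finite, non-trivial, $k\ge2$ |
| Theorem 2.4 below | ✔ | ✔ | ✔ | ✘ | ✔ | these, and all others with a tie |

Table I: Desiderata used by each proof: bounded worst-case loss (WCL), no arbitrage (ARB), information incorporation (II), increasing liquidity (L), and shrinking spread (SS). Here $k$ is the number of securities.

Our main contribution is a more direct proof, given in Section 2. A trader repeatedly buys a bundle whose best payoff occurs in two outcomes. This raises the volume while earning the market maker nothing in either outcome. Once the spread is small, the market maker cannot safely quote both sides of a large bet between the two. The argument needs no perturbed bundles and no three-trade arbitrage, and it uses one desideratum fewer (Table I).

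Two ingredients come from AFLV: the use of a normal to a face of the payoff polytope (their Lemma 2.7), and the bound on its cost (a special case of their Claim 1). We prove both here. Our last step is in the spirit of known trade-offs between loss and spread or liquidity [Schwarz 2005; Chen and Pennock 2007], and of the two-outcome argument for market depth in AFLV's Lemma D.1. What is new is that applying this step at a tie finishes the proof at once.

Section 3, which the short proof does not depend on, concerns the scope of the theorem. AFLV state it for an arbitrary outcome space, but the proof of their Lemma 2.7 takes the set of payoff vectors to be finite. Without such a hypothesis the statement is false; it fails when the payoff vectors form a circle. We show that among non-trivial compact payoff sets it holds exactly for those with a tie.

**Tools from convex analysis.** We write $\mathrm{ConvHull}(X)$ for the convex hull of $X$ and $\|\cdot\|$ for the Euclidean norm. If the convex hull of a finite set $X\subset\mathbb R^k$ lies in no hyperplane, then it has a facet, and each facet has at least $k$ vertices, all belonging to $X$ [Ziegler 1995]. This is the only fact about polytopes that we need.

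## 2. THE MODEL AND THE SHORT PROOF

### 2.1. The model

We use AFLV's model unchanged. There is a set $\Omega$ of outcomes and a payoff function $\phi:\Omega\to\mathbb R^k$. A *bundle* $\mathbf r\in\mathbb R^k$ pays $\phi(\omega)\cdot\mathbf r$ in outcome $\omega$. A *history* is a finite sequence of bundles. We write $\mathcal S$ for the set of histories, $\oplus$ for concatenation, and $\Sigma(s)$ for the sum of the bundles in $s$.

A *market* is a pair $(\phi,N)$, where $N(s;s')\in\mathbb R$ is the cost of the sequence $s$ after the history $s'$. Costs add up along a sequence:
$$N(\mathbf r\oplus s;s')=N(\mathbf r;s')+N(s;s'\oplus\mathbf r).$$

*Definition* 2.1 (*Volume*). A *volume function* is a map $V:\mathcal S\to\mathbb R_+$ such that, for all histories $s,s'$:

1. $V(s\oplus\mathbf r)\ge V(s)$ for every $\mathbf r$;
2. $V(s\oplus\mathbf r\oplus\cdots\oplus\mathbf r)$ is unbounded in the number of copies, for every $\mathbf r\ne\mathbf 0$;¹
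3. $V(s\oplus\alpha\mathbf r\oplus s')$ is unbounded in $\alpha$, for every $\mathbf r\neq\mathbf 0$.

¹ AFLV also apply this condition to an arbitrary nonzero bundle, in their Claim 1.

*Definition* 2.2 (*Volume limit*). We write $\lim_{V(s)\to\infty}f(s)=0$ if for each $\epsilon>0$ there is a $\tau$ such that $|f(s)|<\epsilon$ whenever $V(s)>\tau$.

The five desiderata are as follows.

1. **Bounded worst-case loss (WCL).** There is a finite $B$ with $\phi(\omega)\cdot\Sigma(s)-N(s;\emptyset)\le B$ for all $s,\omega$.
2. **No arbitrage (ARB).** For all $s,s'$, some $\omega$ has $\phi(\omega)\cdot\Sigma(s)\le N(s;s')$.
3. **Information incorporation (II).** $N(\mathbf r;s\oplus\mathbf r)\ge N(\mathbf r;s)$ for all $\mathbf r,s$.
4. **Increasing liquidity (L).** $\lim_{V(s)\to\infty}|N(\mathbf r;s)-N(\mathbf r;s\oplus\mathbf r')|=0$ for all $\mathbf r,\mathbf r'$.
5. **Shrinking spread (SS).** $\lim_{V(s)\to\infty}|N(\mathbf r;s)+N(-\mathbf r;s)|=0$ for all $\mathbf r$.

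### 2.2. Impossibility

Let $X$ be the closure of the payoff set $\phi(\Omega)$. Of course, $X=\phi(\Omega)$ when this set is finite.

*Definition* 2.3. We call $\phi$ *non-trivial* if it is not constant. A *tie* consists of a bundle $\mathbf v\ne\mathbf 0$ and distinct points $\mathbf x,\mathbf y\in X$ with
$$\mathbf v\cdot\mathbf x=\mathbf v\cdot\mathbf y=\max_{\mathbf z\in X}\mathbf v\cdot\mathbf z.$$

**THEOREM 2.4.** *Suppose that $k\ge2$ and $\phi$ is non-trivial with finitely many values, or more generally that $\phi$ has a tie. Then, whatever the volume function, no market $(\phi,N)$ satisfies WCL, ARB, II, and SS. In particular, none satisfies all five desiderata.*

We first check that the second hypothesis includes the first.

**LEMMA 2.5.** *If $k\ge2$ and $X$ is finite with at least two points, then there is a tie.*

PROOF. If $X$ lies in a hyperplane, take its normal and any two points of $X$. Otherwise take the outer normal to a facet of $\mathrm{ConvHull}(X)$ and two vertices of that facet. □

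PROOF OF THEOREM 2.4. Suppose the four desiderata hold. Fix a tie $\mathbf v,\mathbf x,\mathbf y$, let $m=\mathbf v\cdot\mathbf x=\mathbf v\cdot\mathbf y$, and let $s_n$ consist of $n$ copies of $\mathbf v$. Then $V(s_n)\to\infty$, so SS gives
$$N(\mathbf r;s_n)+N(-\mathbf r;s_n)\to0\qquad\text{for every fixed }\mathbf r.\tag{1}$$

The bundle $-\mathbf v$ always pays at least $-m$, so $N(-\mathbf v;s_n)\ge-m$ by ARB. Hence $\limsup_n N(\mathbf v;s_n)\le m$ by (1). By II the sequence $N(\mathbf v;s_n)$ is nondecreasing, so each of its terms is at most $m$. Thus $s_n$ costs at most $nm$, and it pays exactly $nm$ at both $\mathbf x$ and $\mathbf y$.

The WCL bound $B$ holds on $\phi(\Omega)$, and so by continuity on $X$. Apply it to $s_n\oplus\mathbf r$ at $\mathbf x$, and to $s_n\oplus(-\mathbf r)$ at $\mathbf y$. In both cases $s_n$ contributes a nonnegative amount to the loss, so
$$\mathbf x\cdot\mathbf r-N(\mathbf r;s_n)\le B,\qquad-\mathbf y\cdot\mathbf r-N(-\mathbf r;s_n)\le B.$$
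Adding these and using (1) gives $(\mathbf x-\mathbf y)\cdot\mathbf r\le2B$ for every $\mathbf r\in\mathbb R^k$. This is impossible, since $\mathbf x\ne\mathbf y$. □

### 2.3. Intuition and implications

Consider two outcomes with one security each, so that $\mathbf x=(1,0)$ and $\mathbf y=(0,1)$, and take $\mathbf v=(1,1)$. This bundle is worth one dollar for certain, and the market maker can never charge more than a dollar for it. Traders can therefore create as much volume as they like for free.

Now let $\mathbf r=(M,0)$. To limit its loss to $B$, the market maker must ask at least $M-B$ for this bundle, in case the first outcome occurs. It can bid at most $B$, in case the second occurs. The spread thus stays above or at $M-2B$, however large the volume becomes. A tie reproduces this situation inside any larger market.

It may seem that cost-function markets contradict Theorem 2.4, since AFLV's Table I credits them with WCL, ARB, II, and SS. Their spread is indeed zero for infinitesimal trades. However, SS as defined by AFLV, and as used in their theorem, concerns bundles of fixed size. For the cost function $\log(e^{q_1}+e^{q_2})$, the spread on $(1,0)$ equals $2\log\cosh(1/2)>0$ after any number of purchases of $(1,1)$, so SS fails.

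## 3. A MARKET MAKER FOR PAYOFFS WITHOUT TIES

We now show that the hypothesis of Theorem 2.4 cannot be removed.

**THEOREM 3.1.** *Let $k\ge1$, and suppose that $\phi$ is non-trivial, $\phi(\Omega)$ is compact, and there is no tie. Then some market $(\phi,N)$ satisfies all five desiderata for the volume function $V(\mathbf r_1,\dots,\mathbf r_T)=\sum_t\|\mathbf r_t\|$.*

For example, let $\Omega$ be the unit circle and $\phi(\omega)=\omega$. This is a non-trivial market with two securities and no tie, so it is a counterexample to the unrestricted reading of AFLV's Theorem 2.6. Also, a single security never has a tie. For compact payoff sets, Theorem 3.1 therefore settles the scalar case that AFLV left open in their footnote 2.

The construction follows AFLV's perspective market, here applied to the function of Huber [1964], with a different rule for raising liquidity. The absence of ties makes the best payoff vector for a bundle depend continuously on that bundle. Stability of this kind also underlies the analysis of follow-the-leader on curved sets [Huang et al. 2017].

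### 3.1. Definition of the market

Let $\sigma(\mathbf q)=\max_{\mathbf x\in X}\mathbf x\cdot\mathbf q$, and for $\mathbf q\ne\mathbf 0$ let $\mathbf x(\mathbf q)$ be the unique maximizer. The set $X$ lies in no hyperplane, since a normal would give a tie. Hence $\mathrm{ConvHull}(X)$ has an interior point $\mathbf x_0$.

For $\lambda>0$, replacing $\phi$ by $\lambda(\phi-\mathbf x_0)$ and $N(s;s')$ by $\lambda(N(s;s')-\mathbf x_0\cdot\Sigma(s))$ changes none of the desiderata. We may therefore assume that $\mathrm{ConvHull}(X)$ contains the ball of radius 2 about the origin, so that
$$\sigma(\mathbf q)\ge2\|\mathbf q\|.\tag{2}$$

On $H=\{(\mathbf q,a):a\ge0\}\setminus\{(\mathbf 0,0)\}$, define the potential
$$C(\mathbf q,a)=\max_{t\in[0,1],\ \mathbf x\in X}\Big(t\,\mathbf x\cdot\mathbf q+\tfrac a2(1-t^2)\Big).\tag{3}$$
The maximum is attained at $t^*=\sigma(\mathbf q)/\max\{\sigma(\mathbf q),a\}$ and $\mathbf x=\mathbf x(\mathbf q)$, with $\mathbf x$ arbitrary if $\mathbf q=\mathbf 0$. Define the price vector $\mathbf p(\mathbf q,a)=t^*\mathbf x(\mathbf q)$, with $\mathbf p(\mathbf 0,a)=\mathbf 0$. It lies in $\mathrm{ConvHull}(X)$.

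The liquidity parameter $a$ grows with volume, at a rate that is frozen during each run of identical trades. Set $a(\emptyset)=1$ and
$$a(s\oplus\mathbf r)=a(s)+\frac{\|\mathbf r\|}{a(u)},\tag{4}$$
where $u$ is $s$ with all trailing copies of $\mathbf r$ deleted. Finally, let $\mathbf z(s)=(\Sigma(s),a(s))$ and
$$N(s;s')=C(\mathbf z(s'\oplus s))-C(\mathbf z(s')).$$
These costs add up along sequences, as required.

### 3.2. Proof of Theorem 3.1

We begin with bounds on $a$. Since $a\ge1$, equation (4) gives $a(s)\le1+V(s)$. A maximal run of volume $w$ takes $a$ to $a+w/a$, which increases $a^2$ by at least $2w$. Therefore
$$\sqrt{1+2V(s)}\le a(s)\le1+V(s).\tag{5}$$

**LEMMA 3.2.** *The functions $C$ and $\mathbf p$ have the following properties, for $a>0$.*

*(a) $C$ is jointly convex, and $C(\mathbf q,a)\ge\sigma(\mathbf q)$, with equality when $\sigma(\mathbf q)\ge a$.*

*(b) If $a'\ge a$, then $0\le C(\mathbf q,a')-C(\mathbf q,a)\le(a'-a)/2$.*

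*(c) $\mathbf p(\mathbf q,a)\cdot\mathbf r\le C(\mathbf q+\mathbf r,a)-C(\mathbf q,a)\le\mathbf p(\mathbf q+\mathbf r,a)\cdot\mathbf r$.*

*(d) For fixed $D$, $\|\mathbf p(\mathbf z)-\mathbf p(\mathbf z')\|\to0$ as $\|\mathbf z\|\to\infty$, uniformly over $\mathbf z,\mathbf z'\in H$ with $\|\mathbf z-\mathbf z'\|\le D$.*

PROOF. By (3), $C$ is a maximum of linear functions whose coefficients of $a$ lie in $[0,1/2]$. The choice $t=1$ gives $\sigma(\mathbf q)$ and is optimal when $\sigma(\mathbf q)\ge a$. This proves (a) and (b). For (c), evaluate the linear function that is optimal at either endpoint at the other endpoint.

For (d), suppose $\mathbf q_n\to\mathbf q\neq\mathbf 0$. Every limit point of $\mathbf x(\mathbf q_n)$ is a maximizer for $\mathbf q$, and so equals $\mathbf x(\mathbf q)$. As $X$ is compact, $\mathbf x(\cdot)$ is continuous away from $\mathbf 0$. Moreover, $t^*$ is continuous on $H$ and vanishes at $\mathbf q=\mathbf 0$. Hence $\mathbf p$ is continuous on $H$, and uniformly continuous on the compact part of $H$ where the norm lies in $[1/2,3/2]$.

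Since $\mathbf p$ is invariant under positive scaling, we may divide $\mathbf z$ and $\mathbf z'$ by $\|\mathbf z\|$. For $\|\mathbf z\|\ge2D$, this places both in that compact set, at distance at most $D/\|\mathbf z\|$. □

**Bounded worst-case loss (WCL).** We have $C(\mathbf 0,1)=1/2$. By (a), $N(s;\emptyset)\ge\sigma(\Sigma(s))-1/2$, so the loss is at most $1/2$.

**No arbitrage (ARB).** The parameter $a$ never decreases, so (b) and (c) give
$$N(s;s')\ge\mathbf p(\mathbf z(s'))\cdot\Sigma(s)\ge\min_{\mathbf x\in X}\mathbf x\cdot\Sigma(s).$$
The minimum is attained by an outcome because $\phi(\Omega)$ is compact.

**Information incorporation (II).** By (4), the points $\mathbf z(s)$, $\mathbf z(s\oplus\mathbf r)$, and $\mathbf z(s\oplus\mathbf r\oplus\mathbf r)$ are equally spaced on a line. II follows from the convexity of $C$.

**Increasing liquidity (L) and shrinking spread (SS).** Fix $\mathbf r$, write $\mathbf q=\Sigma(s)$, and split the cost as
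$$N(\mathbf r;s)=\big[C(\mathbf q+\mathbf r,a(s))-C(\mathbf q,a(s))\big]+F,$$
where
$$F=C(\mathbf q+\mathbf r,a(s\oplus\mathbf r))-C(\mathbf q+\mathbf r,a(s)).$$
By (5), $\|\mathbf z(s)\|\to\infty$ as $V(s)\to\infty$. By (c) and (d), the bracketed term is then $\mathbf p(\mathbf z(s))\cdot\mathbf r+o(1)$.

We next show that $F\to0$. If $\sigma(\mathbf q+\mathbf r)\ge a(s\oplus\mathbf r)$, then $F=0$ by (a). Otherwise, let $u$ be as in (4), and put $T=V(u)$ and $W=V(s\oplus\mathbf r)$. The final run of $s\oplus\mathbf r$ sums to a vector of norm $W-T$, while $\|\Sigma(u)\|\le T$. So (2) and (5) give
$$2(W-2T)\le2\|\mathbf q+\mathbf r\|\le\sigma(\mathbf q+\mathbf r)<a(s\oplus\mathbf r)\le1+W.$$
Thus $4T>W-1$, and $a(u)^2\ge1+2T>(1+W)/2$. By (b) and (4),
$$0\le F\le\frac{\|\mathbf r\|}{2a(u)}\le\frac{\|\mathbf r\|}{\sqrt{1+V(s)}}.$$

We conclude that, for each fixed $\mathbf r$,
$$N(\mathbf r;s)=\mathbf p(\mathbf z(s))\cdot\mathbf r+o(1)\qquad\text{as }V(s)\to\infty.\tag{6}$$
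Adding (6) for $\mathbf r$ and $-\mathbf r$ gives SS. For L, apply (6) at $s$ and at $s\oplus\mathbf r'$. The two price vectors differ by $o(1)$ by (d), because $\|\mathbf z(s\oplus\mathbf r')-\mathbf z(s)\|\le2\|\mathbf r'\|$. □

## 4. OTHER CONSIDERATIONS

**Exact scope.** Let $\phi$ be non-trivial with $\phi(\Omega)$ closed. Then some cost function and volume function meet all five desiderata if and only if $\phi(\Omega)$ is bounded and has no tie. This follows from Theorems 2.4 and 3.1, once we note that if a security has unbounded payoff, buying or selling one share already violates WCL.

Closedness matters only because ARB asks for a minimizing outcome. If ARB is read as $N(s;s')\ge\inf_\omega\phi(\omega)\cdot\Sigma(s)$, which is the absence of arbitrage in the sense of AFLV's Definition 2.2, then both proofs depend only on the closure $X$. The equivalence then holds for every non-trivial $\phi$. With ARB as stated in Section 2.1, we make no claim about bounded, non-closed payoff sets without ties.

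**No further desideratum can be dropped.** Let $X$ be finite. Each of the following markets satisfies every desideratum except possibly the one named.

- *WCL:* charge $N(\mathbf r;s)=\mathbf x\cdot\mathbf r$ for a fixed $\mathbf x\in X$.
- *SS:* charge $N(\mathbf r;s)=\max_{\mathbf x\in X}\mathbf x\cdot\mathbf r$.
- *ARB:* use the market of Theorem 3.1 for a Euclidean ball containing $X$.
- *II:* use AFLV's perspective market, under the hypotheses of their Theorem 5.2.

Increasing liquidity is thus the only desideratum that can be removed from the original theorem.
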